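# Continuous Time Associative Bandits Without Stationarity: Logarithmic Regret and the Price of Drawdown

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit problems with side information in which options take time and the aim is a high reward per unit time. György, Kocsis, Szabó and Szepesvári bounded the regret for this problem in i.i.d. environments and left non-stochastic environments open. We give one efficient policy for both. Its regret is $O(\log n)$ in i.i.d. environments, and $O(\log n+C)$ if the side information, rewards and delays of $C$ trials are corrupted. In an arbitrary environment its regret is $\tilde O(\sqrt n)+O(D_n+\sum_{t\le n}D_t/t)$. Here $D_t$ is the drawdown of the competing policy: the most it has fallen behind its own rate on an interval of the first $t$ trials. Nothing is assumed about other policies. We show that the drawdown term is optimal for every concave drawdown profile, and that its linear dependence on the ratio of the longest to the shortest delay is optimal as well.

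## 1 Introduction

In many bandit problems an action occupies a resource for some time, and performance is measured per unit of that time. György et al. [2007] formalized this with a computing centre that inspects each arriving task and chooses an algorithm for it. Whether a slow algorithm is worth running depends on what the machine could earn from later tasks. All decisions are therefore linked through one unknown number, the optimal rate of return.

This link makes the problem sensitive to changes in the workload. Suppose that the centre spends months on slow, modestly paid tasks, and a stream of quick, lucrative tasks then arrives. In hindsight, dropping the slow tasks would have given a much higher rate, but no learner could have known this. So some regularity is needed, and we ask how little is enough.

Theorem 6 of György et al. [2007] assumes i.i.d. data and gives regret $O(f(n)\log n)$ for any slowly growing $f\to\infty$, using an algorithm that enumerates all stationary policies. The proceedings version states the rate $O(\log n)$, and we claim no novelty for that rate alone. Logarithmic bounds are also known for budgeted bandits [Cayci et al., 2020] and continuous-time Markov decision processes [Gao and Zhou, 2022]. Boursier et al. [2021], Xu et al. [2024] and Tian and Yang [2026] study related stationary models. Neely [2021; 2024] treats outcomes that are visible before the decision, and the later paper adapts to changes between i.i.d. stretches.

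For arbitrary sequences, Mannor and Shimkin [2008] showed that variable durations rule out sublinear regret in general, and proposed weaker targets. Guarantees for nearly stationary inputs have been developed for budget constraints [Balseiro et al., 2023; Fikioris and Tardos, 2023]. For ordinary bandits, one policy can handle stochastic, corrupted and adversarial data [Bubeck and Slivkins, 2012; Lykouris et al., 2018; Zimmert and Seldin, 2021]. We know of no such result for rate maximization with side information.

We show that it is enough for *one* good policy to earn steadily, and that this robustness is compatible with logarithmic regret. We also determine the cost of unsteadiness. For example, a drawdown of $D$ costs order $D\log(en/D)$, and the logarithm cannot be removed.

Our algorithm charges for time at a price learned by a Robbins–Monro iteration, as in [Neely, 2021; Xu et al., 2024]. The net rewards go to a bandit learner. Such a price can be controlled if the learner has small regret on every interval, an idea used for budget constraints by Castiglioni et al. [2024]. However, small regret on every interval is incompatible with logarithmic regret [Garivier and Moulines, 2011]. Our main observation is that interval regret is needed only after the price has *fallen*. We therefore test and switch, in the manner of Bubeck and Slivkins [2012], but the test looks only at the price.

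Section 2 gives the model and the algorithm, and Section 3 contains four lemmata. The upper and lower bounds are proved in Section 4. Section 5 lists what remains open.

## 2 The algorithm

Let $\mathcal X$ be a set of $m$ values of the side information, and let $\mathcal A=\{1,\dots,K\}$, $K\ge2$, be the set of options. In trial $t$ the environment chooses $x_t\in\mathcal X$ and a reward and delay $(r_{it},\delta_{it})$ for every option. These choices may depend on the whole past. The decision maker sees $x_t$, draws $I_t$ from a distribution $\pi_t(\cdot|x_t)$, and observes only $(r_t,\delta_t)=(r_{I_t,t},\delta_{I_t,t})$. We write $\mathcal F_t$ for the complete history after trial $t$.

As in [György et al., 2007], rewards and delays lie in known bounded intervals, with $\delta_{\min}>0$. Put $\rho=\delta_{\max}/\delta_{\min}$. The regret with respect to a rate $\lambda$ is
$$R_n(\lambda)=\lambda\sum_{t=1}^n\delta_t-\sum_{t=1}^n r_t .$$
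By changing units and subtracting a fixed multiple of the delay from every reward, which only rescales the regret, we may assume
$$1/\rho\le\delta_{it}\le1,\qquad 0\le r_{it}\le\delta_{it}.$$
All rates then lie in $[0,1]$, and $r_{it}-\lambda\delta_{it}\in[-\lambda,1-\lambda]$.

In a *stochastic* environment the data of the trials are i.i.d. The side information has law $p$, and given $x$, option $i$ has mean reward $r_i(x)$ and mean delay $\delta_i(x)$. The optimal gain $\lambda^*$ and the relative values $q_i^*(x)=r_i(x)-\lambda^*\delta_i(x)$ satisfy
$$\sum_x p(x)\max_i q_i^*(x)=0. \tag{1}$$
Define
$$\Delta_i(x)=\max_j q_j^*(x)-q_i^*(x)\in[0,1],\qquad \Gamma=\sum_{x,i:\,\Delta_i(x)>0}\frac1{\Delta_i(x)} .$$
In a *$C$-corrupted* environment, an adversary sees the fresh i.i.d. data of each trial and may replace all of them. The expected number of replaced trials among the first $n$ is at most $C$. The quantities $\lambda^*$ and $\Gamma$ refer to the clean data.

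For a sequence $y$ and an interval $J$ of trials, let $M_J(y)$ be the largest sum of $y$ over a subinterval of $J$, the empty one included. In an arbitrary environment, fix a stationary policy $u:\mathcal X\to\mathcal A$ and a rate $\lambda\in[0,1]$, and put
$$z_t=\lambda\delta_{u(x_t),t}-r_{u(x_t),t},\qquad D_t=M_{[1,t]}(z),\qquad V_n=D_n+\sum_{t=1}^n\frac{D_t}{t}. \tag{2}$$
We call $D_t$ the *drawdown*. If the data are fixed in advance, the natural choice is the best policy in hindsight, with $\lambda$ its total reward divided by its total delay.

**The price.** Let $\kappa=\lceil2\rho\rceil$, $s_t=1+t/\kappa$ and $\lambda_1=0$. Set
$$g_{it}=r_{it}-\lambda_t\delta_{it},\qquad g_t=g_{I_t,t},\qquad \lambda_{t+1}=\lambda_t+g_t/s_t .$$
The new price is a convex combination of $\lambda_t$ and $r_t/\delta_t$, so it stays in $[0,1]$. Both learners below use the losses $\ell_{it}=1-\lambda_t-g_{it}\in[0,1]$, and both keep a separate state for every $x$.

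**The main learner** is Tsallis-INF [Zimmert and Seldin, 2021]. Let $N$ count the earlier visits to $x$ since the learner was started. Let $\hat L_i$ be the sum of $\ell_{it}\mathbb I(I_t=i)/\pi_t(i|x)$ over these visits. The learner plays the probability vector $w$ that maximizes
$$2\beta\sum_i\sqrt{w_i}-\langle w,\hat L\rangle,\qquad \beta=2\sqrt{N+K}. \tag{3}$$

**The tracking learner** uses exponential weights with fixed share and implicit exploration [Neu, 2015]. It splits the visits to $x$ into blocks of lengths $L=1,2,4,\dots$, and starts each block from the uniform distribution. With $\gamma=\sqrt{\log(2KL)/(KL)}$, its update is
$$\tilde\ell_i=\frac{\ell_i\mathbb I(I=i)}{\pi_i+\gamma},\qquad
\pi_i'=\Big(1-\frac1{2L}\Big)\frac{\pi_ie^{-\gamma\tilde\ell_i}}{\sum_j\pi_je^{-\gamma\tilde\ell_j}}+\frac1{2KL}.$$

**Switching.** Let $t_j=\kappa(2^j-1)$. *Epoch* $j\ge0$ consists of the $T_j=\kappa2^j$ trials in $(t_j,t_{j+1}]$. Note that $s_{t_j}=2^j$. For a sufficiently large absolute constant $c_0$, put
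$$B_j=\sqrt{mKT_j\log(KT_j)},\qquad \epsilon_j=c_0\rho\,2^{-j}B_j .$$
Since $\sqrt2\le B_{j+1}/B_j\le\sqrt3$,
$$\sum_{l\le j}B_l\le4B_j,\qquad \sum_{l\ge j}\epsilon_l\le8\epsilon_j. \tag{4}$$
The algorithm alternates between *stages* and *recoveries*, beginning with a stage.

- A stage runs a fresh main learner. It ends with an *alarm* after a trial $t$ of epoch $j$ if $\lambda_{t+1}<\max_{t_j<l\le t}\lambda_l-\epsilon_j$.
- A recovery then runs a fresh tracking learner until the end of epoch $j+1$.

The price is never reset. The algorithm needs neither $n$, $C$ nor $D_t$. Apart from resets, a trial takes $O(K)$ operations and the solution of one monotone scalar equation.

## 3 Some useful lemmata

From here on, $O(\cdot)$ hides only absolute constants. For a fixed $\lambda\in[0,1]$, write $\eta_t=\lambda-\lambda_t$ and $e_t=s_t\eta_{t+1}$. Then $e_0=\lambda$ and
$$e_t=s_t\eta_t-g_t=e_{t-1}+\eta_t/\kappa-g_t. \tag{5}$$
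The first two lemmata hold on every sample path.

**Lemma 1** *We have $R_n(\lambda)\le e_n^++\sum_{t\le n}\eta_t^+$. Further, if $g_l=a_l\eta_l-y_l$ with $a_l\in[1/\rho,1]$ for all $l\in(k,t]$, then*
$$e_t\le\frac{s_k}{s_t}e_k^++M_{(k,t]}(y),\qquad -e_t\le\frac{s_k}{s_t}e_k^-+M_{(k,t]}(-y).$$

**Proof.** By (5), $\lambda\delta_t-r_t=\eta_t\delta_t-g_t=e_t-e_{t-1}+(\delta_t-1/\kappa)\eta_t$. Summing gives the first claim.

Also by (5), $e_l=\theta_le_{l-1}+y_l$, where $\theta_l=1-(a_l-1/\kappa)/s_{l-1}$. As $1/\kappa\le a_l-1/\kappa\le1$, we have $0\le\theta_l\le s_{l-1}/s_l$. On unrolling the recursion, the coefficient of $e_k$ lies in $[0,s_k/s_t]$. The coefficients of $y_{k+1},\dots,y_t$ are nonnegative, nondecreasing, and end at $1$. Their contribution is therefore a convex combination of suffix sums of $y$. $\square$

For $\alpha>0$, let $\chi(v)=\min\{1,v^+/\alpha\}$ and $X(v)=\int_0^v\chi$.

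**Lemma 2** *For $\varsigma\in\{1,-1\}$, let $A_t^\varsigma=s_tX(\varsigma e_t/s_t)\ge0$. Then*
$$\varsigma\,\chi(\varsigma\eta_t)\,(g_t-\eta_t/\kappa)\le A^\varsigma_{t-1}-A^\varsigma_t+\frac1{2\alpha s_t}.$$
*Moreover, $A^1_t-A^1_k\le(e_t-e_k^+)^+$ for $k\le t$.*

**Proof.** Since $\chi$ is $1/\alpha$-Lipschitz,
$$A^\varsigma_t\le s_tX(\varsigma\eta_t)-\varsigma\chi(\varsigma\eta_t)g_t+\frac1{2\alpha s_t}.$$
Now use $s_t=s_{t-1}+1/\kappa$ and $X(v)\le v\chi(v)$. The latter inequality also shows that $sX(e/s)$ is nonincreasing in $s$. This function is nondecreasing and 1-Lipschitz in $e$, and depends only on $e^+$, which gives the last claim. $\square$

Ties between optimal options were handled for Tsallis-INF by Ito [2021] and Jin et al. [2023]. Here the moving price perturbs tied options, so we need a variant that holds for arbitrary losses.

Fix nonempty sets $U(x)\subseteq\mathcal A$. Let $\pi_t^U(\cdot|x)$ maximize (3) among distributions on $U(x)$. With $N_t$ the current count for $x_t$, put
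$$S_t=\sum_{i\notin U(x_t)}\sqrt{\frac{\pi_t(i|x_t)}{N_t+K}} .$$
By Cauchy–Schwarz, the sum of $S_t$ over a stage, up to any trial of epoch $j$, is at most $2\sqrt{mKt_{j+1}}\le3B_j$.

**Lemma 3** *We have $\pi_t^U(i|x)\ge\pi_t(i|x)$ for $i\in U(x)$. If a stage starts after trial $k$, and $\sigma\ge k$ is a bounded stopping time not beyond its end, then*
$$\mathbb E\Big[\sum_{t=k+1}^\sigma\sum_i(\pi^U_t-\pi_t)(i|x_t)\,g_{it}\,\Big|\,\mathcal F_k\Big]\le4\sum_x|\mathcal A\setminus U(x)|+8\,\mathbb E\Big[\sum_{t=k+1}^\sigma S_t\,\Big|\,\mathcal F_k\Big].$$

**Proof.** Fix $x$ and drop it from the notation. Let $\Phi$ and $\Phi_U$ be the maxima of (3) over distributions on $\mathcal A$ and on $U$, as functions of $(\hat L,\beta)$. Let $w,w^U$ be the maximizers, and let $\Psi=\Phi-\Phi_U\ge0$. Initially, $\Psi=4\sqrt K(\sqrt K-\sqrt{|U|})\le4|\mathcal A\setminus U|$.

We have $\sqrt{w_i}=\beta/(\hat L_i+\mu)$ for a normalizing constant $\mu$. Restricting to $U$ lowers $\mu$, so $w^U\ge w$ on $U$. Put $h_i=w_i^{3/2}$ and $H=\sum_ih_i\ge K^{-1/2}$. With $\partial_i$ the derivative in $\hat L_i$,
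$$\partial_i\mu=-\frac{h_i}H,\qquad \partial_i\Psi=w_i^U-w_i,\qquad \partial_i^2\Phi=\frac2\beta\,\frac{h_i(H-h_i)}H,\qquad \partial_\beta\Psi\le2\sum_{j\notin U}\sqrt{w_j}.$$
For $i\notin U$ this gives $\partial_i^2\Psi\le2h_i/\beta$.

For $i\in U$, let $H_U=\sum_{j\in U}h_j$ and $H'=H-H_U$. The function $ab/(a+b)$ increases in both arguments, and $w^U\ge w$ on $U$. Hence $\partial_i^2\Phi_U\ge(2/\beta)h_i(H_U-h_i)/H_U$, and
$$\partial_i^2\Psi\le\frac2\beta\,\frac{h_i^2H'}{H_UH}\le\frac2\beta\,\frac{h_i}{H_U}\,w_i\sum_{j\notin U}\sqrt{w_j}. \tag{6}$$
The last step uses $h_i^{1/3}H'^{2/3}\le H$ and $H'^{1/3}\le\sum_{j\notin U}\sqrt{w_j}$.

Consider a visit with distribution $\pi$, and put $S=\sum_{j\notin U}\sqrt{\pi_j}$. If $i$ is played, $\hat L_i$ rises by at most $1/\pi_i$. Along this segment $w_i$ decreases and the other coordinates increase, so for $i\in U$ the ratio $h_i/H_U$ does not increase. Also $\mu$ falls by at most $\sqrt{K\pi_i}\le\beta/2$. Since initially $\hat L_j+\mu\ge\beta$, we have $\sqrt{w_j}\le2\sqrt{\pi_j}$ throughout.

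By Taylor's formula, the expected second-order change of $\Psi$ is at most $\sum_i(2\pi_i)^{-1}\sup(\partial_i^2\Psi)^+$. The options outside $U$ contribute at most $S/\beta$. By (6), those in $U$ contribute at most $2S/\beta$, because the initial ratios $h_i/H_U$ sum to one.

Next, $\beta$ rises by at most $2/\beta$, and by a factor of at most $\sqrt2$. As $\mu$ increases with $\beta$, each $\sqrt{w_j}$ stays below $2\sqrt{2\pi_j}$. This adds at most $12S/\beta$ to $\Psi$.

The expected first-order change is $\sum_i(\pi_i^U-\pi_i)\ell_{it}=-\sum_i(\pi^U_i-\pi_i)g_{it}$. Since $15S/\beta\le8S_t$, summing over trials and over $x$ proves the lemma. $\square$

The last lemma follows the argument of Neu [2015].

**Lemma 4** *Let $J$ be the recovery after an alarm at trial $\tau$ of epoch $j$, and let $b_t=g_{u(x_t),t}-g_t$. Then $\mathbb E[M_J(b)\mid\mathcal F_\tau]=O(B_j)$.*

**Proof.** Consider a block of length $L$. We have $\langle\pi,\tilde\ell\rangle=\ell_I-\gamma\sum_i\tilde\ell_i$ and $\pi_i\tilde\ell_i^2\le\tilde\ell_i$. Using $e^{-v}\le1-v+v^2/2$ for $v\ge0$ in the update gives
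$$\log\pi_i'-\log\pi_i\ge\gamma(\ell_I-\tilde\ell_i)-\tfrac32\gamma^2\sum_{i'}\tilde\ell_{i'}-1/L .$$
Let $\Xi$ be the maximum of $\gamma\sum(\tilde\ell_i-\ell_i)$ over options and subintervals of the block. Visits that never occur contribute zero. Since $\pi_i\ge1/(2KL)$, on every subinterval and for every $i$,
$$\sum(\ell_I-\ell_i)\le\frac{\log(2KL)+1+\Xi}\gamma+\tfrac32(\gamma KL+K\Xi).$$

With $v=\gamma\ell_i\mathbb I(I=i)/\pi_i$, we have $\gamma\tilde\ell_i\le v/(1+v)\le\log(1+v)$. So $e^{\gamma(\tilde\ell_i-\ell_i)}$ has conditional mean at most one. Given the past at the start of the block, Jensen's inequality yields $\mathbb E\,\Xi\le\log(KL^2+1)$. Together with the trivial bound $L$, this makes the expected largest interval regret of the block $O(\sqrt{KL\log(2KL)})$.

A block of length $L$ starts only at the $L$-th visit to $x$. Sum over the blocks that start, and apply Cauchy–Schwarz over $x$. $\square$

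## 4 Main result

**Theorem 5** *The algorithm of Section 2 satisfies both of the following bounds for every $n$.*

*(a) In every $C$-corrupted stochastic environment, with or without ties,*
$$\mathbb E R_n(\lambda^*)=O\big(\rho^4\,\Gamma\log(en)+\rho^3C\big).$$

*(b) In every environment, for every stationary policy $u$ and every $\lambda\in[0,1]$,*
$$\mathbb E R_n(\lambda)=O\big(\rho^3\sqrt{mKn\log(Kn)}+\rho\,\mathbb EV_n\big).$$

**Remark 6** *With $C=0$, part (a) implies the bound of Theorem 6 of György et al. [2007], with no dependence on $\min_xp(x)$. Part (b) gives regret of order $\sqrt{n\log n}$ whenever the competing policy has $\mathbb ED_t=O(\sqrt{t\log(et)})$, however the other options behave. By Hoeffding's inequality, this includes the best policy for any fixed collection of trials presented in random order.*

**Proof.** Cut all epochs, stages and recoveries at trial $n$. In (a), take $\lambda=\lambda^*$ and an optimal policy $u$. With $a_t=\delta_{u(x_t),t}$,
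$$g_t=a_t\eta_t-(z_t+b_t). \tag{7}$$
For a recovery $J=(\tau,k]$, put $Y_J=M_J(z+b)$. Lemma 1 gives
$$e_t\le e_\tau^++Y_J\quad(t\in J),\qquad e_k\le\tfrac12e_\tau^++Y_J\quad\text{if $J$ is complete.} \tag{8}$$

*Part (b).* Let $B=\sqrt{mKn\log(Kn)}$. As $R_n(\lambda)\le n$, we may assume $n\ge\max\{\kappa,mK\log(Kn)\}$. Then the sum of $B_j+mK$ over all epochs is $O(B)$.

Consider a stage $(k,\tau]$, and let $j(l)$ be the epoch of trial $l$. No alarm occurs in the stage before $\tau$, so (4) gives
$$\eta_t\le\eta_l+8\epsilon_{j(l)}\qquad(k<l\le t\le\tau).$$
Let $\sigma+1$ be the first trial $l$ of the stage with $\eta_l<-8\epsilon_{j(l)}$, and let $\sigma=\tau$ if there is none. Then $\sigma$ is a stopping time, and $\eta_t<0$ for $\sigma<t\le\tau$. In particular, $e_\tau^+\le e_\sigma^++1$ by (5). We claim that
$$e_\tau^++\frac1\kappa\sum_{t=k+1}^\tau\eta_t^+\le e_k^++D_\tau+\sum_{t=k+1}^\sigma b_t+O(\rho^2B_{j(\tau)}). \tag{9}$$
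If $\sigma=k$, the left side is at most one. Otherwise (5) and (7) give
$$e_\sigma+\frac1\kappa\sum_{t=k+1}^\sigma\eta_t^+\le e_k+\sum_{t=k+1}^\sigma(\eta_t^-+z_t+b_t).$$
Up to $\sigma$ we have $\eta_t^-\le8\epsilon_{j(t)}$. Hence $\sum\eta_t^-=O(\rho^2B_{j(\tau)})$ and $e_\sigma^-=O(\rho B_{j(\tau)})$, which proves (9).

By Lemma 3 with $U(x)=\{u(x)\}$, the sum of the $b_t$ in (9) may be replaced in expectation by $4mK+24B_{j(\tau)}$.

Each epoch contains the end of at most one stage and at most one recovery. The sum of $1/t$ over a complete epoch is at least $1/2$, and $D_t$ is nondecreasing, so $\sum_jD_{\min\{t_{j+1},n\}}\le2V_n$. Put $W=\mathbb EV_n+\rho^2B$. Lemma 4 now gives $\mathbb E\sum_JY_J=O(W)$.

Let $\mathcal T$ be the set of trials that belong to stages, and let $Z$ be the expected sum of $e_\tau^+$ over the ends of stages. Summing (9) and using (8),
$$Z+\frac1\kappa\,\mathbb E\sum_{t\in\mathcal T}\eta_t^+\le\frac Z2+O(W).$$
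Both terms on the left are therefore $O(W)$.

A recovery meets at most two epochs, so by (8) it contributes at most $2\kappa(e_\tau^++Y_J)$ to $\sum_t\eta_t^+$. Also $\mathbb Ee_n^+\le Z+\mathbb E\sum_JY_J$. The first claim of Lemma 1 now proves (b).

*Part (a).* Let $c_t$ be the probability that trial $t$ is corrupted, given $\mathcal F_{t-1}$. Put
$$\zeta_t=\lambda^*\delta_t-r_t,\qquad P_t=\sum_{x,i}p(x)\pi_t(i|x)\Delta_i(x),\qquad \bar\delta_t=\sum_{x,i}p(x)\pi_t(i|x)\delta_i(x).$$
By (1),
$$\big|\mathbb E[\zeta_t|\mathcal F_{t-1}]-P_t\big|\le c_t,\qquad \big|\mathbb E[g_t|\mathcal F_{t-1}]-(\bar\delta_t\eta_t-P_t)\big|\le c_t. \tag{10}$$
If all gaps vanish, this proves (a). Otherwise let $\Delta$ be the least positive gap, and use Lemma 2 with $\alpha=\Delta/2$. Let $\mathcal J$ be the set of epochs with an alarm, and define
$$F=\rho\Gamma\log(en)+C,\qquad \Sigma=\mathbb E\sum_{j\in\mathcal J}B_j,\qquad P=\mathbb E\sum_{t\in\mathcal T}P_t .$$
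Note that $\sum_{t\le n}1/(2\alpha s_t)=O(F)$. The clean values of $z_t$ are i.i.d. with mean zero. Doob's inequality and Lemma 4 thus give
$$\mathbb E\sum_JY_J=O(\Sigma+C). \tag{11}$$
Until we choose $c_0$ in Step 3, no hidden constant depends on it.

*Step 1: the price is rarely too high.* Let $o_t=|\eta_t|\,\mathbb I(\eta_t<-\alpha)$. When $\eta_t<0$, (10) gives $\mathbb E[g_t|\mathcal F_{t-1}]\le-2|\eta_t|/\kappa+c_t$. Summing Lemma 2 with $\varsigma=-1$ over all trials yields
$$\mathbb E\sum_to_t=O(\rho F). \tag{12}$$

*Step 2: the regret in stages.* Let $U(x)$ be the set of optimal options. For $t\in\mathcal T$, define $\bar\delta^U_t$ like $\bar\delta_t$, with $\pi_t^U$ in place of $\pi_t$. On clean data, the summand on the left of Lemma 3 has conditional mean
$$G_t=P_t+(\bar\delta^U_t-\bar\delta_t)\eta_t .$$
Corruption changes this mean by at most $2c_t$.

Since $\pi_t^U\ge\pi_t$ on $U(x)$, their total variation distance is the mass that $\pi_t$ puts on suboptimal options. Hence $|\bar\delta^U_t-\bar\delta_t|\le\min\{1,P_t/\Delta\}$, and
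$$P_t\le G_t+|\eta_t|\ \text{ always},\qquad P_t\le2(G_t+o_t)\ \text{ if }\eta_t\le\alpha. \tag{13}$$

Write $\chi_t=\chi(\eta_t)$, and sum Lemma 2 with $\varsigma=1$ over $\mathcal T$. By (8), $A^1$ increases by at most $Y_J$ across a recovery $J$. By (10), $\mathbb E[g_t|\mathcal F_{t-1}]\ge\bar\delta_t^U\eta_t-G_t-c_t$, and $\bar\delta^U_t\ge2/\kappa$. With (11) we obtain
$$\frac1\kappa\,\mathbb E\sum_{t\in\mathcal T}\chi_t\eta_t\le\mathbb E\sum_{t\in\mathcal T}\chi_tG_t+O(F+\Sigma).$$
By (13), $\chi_tP_t\le\chi_tG_t+\chi_t\eta_t$ and $(1-\chi_t)P_t\le(\kappa+1)(1-\chi_t)(G_t+o_t)$. Adding these and using (12),
$$P\le(\kappa+1)\,\mathbb E\sum_{t\in\mathcal T}G_t+O(\rho^2F+\rho\Sigma). \tag{14}$$

Now apply Lemma 3 to every stage. There are $O(\log(en))$ stages, and $\sum_x|\mathcal A\setminus U(x)|\le\Gamma$. The stages that end with an alarm contribute at most $3\Sigma$ to $\mathbb E\sum S_t$. At most one stage remains. On it we use, for $\theta=1/(16(\kappa+1))$,
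$$S_t\le\theta\sum_i\pi_t(i|x_t)\Delta_i(x_t)+\sum_{i\notin U(x_t)}\frac1{\theta\Delta_i(x_t)(N_t+K)} .$$
The second terms sum to at most $\Gamma\log(en)/\theta$ on that stage. The first terms, even when summed over all of $\mathcal T$, have expectation at most $\theta(P+C)$. So $\mathbb E\sum_{\mathcal T}G_t\le8\theta P+O(F+\Sigma)$, and (14) becomes
$$P=O(\rho^2F+\rho\Sigma). \tag{15}$$

*Step 3: alarms are rare.* Let $\xi_t=\zeta_t-\mathbb E[\zeta_t|\mathcal F_{t-1}]$. Let $Q_j\le T_j$ be the largest absolute sum of $\xi$ over a subinterval of epoch $j$. The maximal Azuma inequality gives $\mathbb P(Q_j>4B_j)\le2(2T_j)^{-4}$. Define
$$\tilde Y_j=(Q_j-4B_j)^++\sum_{t\text{ in epoch }j}\big(c_t+P_t\mathbb I(t\in\mathcal T)\big)+\sum_{J\text{ meeting epoch }j}Y_J .$$
By (11) and (15),
$$\mathbb E\sum_j\tilde Y_j=O(\rho^2F+\rho\Sigma). \tag{16}$$

Apply Lemma 1 within epoch $j$. For the lower bound on $e_t$, use $g_t=\delta_t\eta_t-\zeta_t$ and $P_t\ge0$. For the upper bound, use the same identity on $\mathcal T$ and (7) in recoveries. This gives
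$$|e_t|\le(2^j/s_t)|e_{t_j}|+4B_j+\tilde Y_j .$$
Let $E_j$ be the maximum of $|e_t|$ over $t_j\le t\le\min\{t_{j+1},n\}$. By iteration,
$$E_j\le17B_j+2\sum_{l\le j}2^{l-j}\tilde Y_l. \tag{17}$$

An alarm in epoch $j$ requires two prices that differ by more than $\epsilon_j$. It thus forces $E_j\ge2^j\epsilon_j/2=c_0\rho B_j/2$. Summing (17) over $\mathcal J$ and using (16),
$$(c_0\rho/2-17)\,\Sigma\le O(\rho^2F+\rho\Sigma).$$
For a large enough absolute constant $c_0$, this gives $\Sigma=O(\rho F)$. Hence (15) and (16) are both $O(\rho^2F)$.

*Step 4: the total.* The stages contribute at most $P+C$ to the expected regret. In a recovery, $\zeta_t=z_t+b_t+(\delta_t-a_t)\eta_t$. The sum of $|\eta_t|$ over epoch $j$ is at most $\kappa E_j$. By (11) and (17), the recoveries contribute at most
$$\mathbb E\sum_JY_J+\kappa\,\mathbb E\sum_{j\in\mathcal J\cup(\mathcal J+1)}E_j=O(\rho^3F).$$
This proves (a). $\square$

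We next show that the drawdown term cannot be improved. A *profile* is a sequence $0<d_t\le t$ with $d_t$ nondecreasing and $d_t/t$ nonincreasing. Put $V(d)=d_n+\sum_{t\le n}d_t/t$. In the following theorem the data are fixed in advance, all rewards lie in $[0,1/\rho]$, $u$ is the best stationary policy in hindsight, and $\lambda$ is its rate.

**Theorem 7** *(a) Let $\rho>1$, $n\ge2$ and $m\ge2+\log_2n$. For every profile $d$ and every allocation policy, even one that knows $n$ and $d$, there is a sequence with $D_t\le d_t$ for all $t\le n$ and*
$$\mathbb ER_n(\lambda)\ge\frac{\rho-1}{2400\rho^2}\,V(d).$$
*In this sequence the rewards and delays are fixed functions of the side information and the option.*

*(b) Let $\rho\ge6$, and let an allocation policy have regret $o(n)$ in every stochastic environment. For even $n$ there are sequences with $V_n\le n/\rho$ and $\mathbb ER_n(\lambda)\ge(1/8-o(1))n$.*

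**Proof.** We use two options, and let any further options copy the first.

*(a)* Define $0=n_0<n_1<\dots<n_q=n$ backwards. Let $n_{j-1}$ be the largest $t$ with $d_t/t\ge4d_{n_j}/n_j$, or zero if there is none. Then
$$n_{j-1}\le n_j/4,\qquad 2q\le m,\qquad V(d)\le5\sum_jd_{n_j}.$$
Put $w_j=d_{n_j}/(20\rho n_j)$, so that $w_{j+1}\le w_j/4$. Draw independent uniform signs $\sigma_1,\dots,\sigma_q$, and let
$$\mu_1=\frac1{2\rho},\qquad \mu_{j+1}=\mu_j+\sigma_jw_j,\qquad \lambda=\mu_{q+1}.$$
Then $\sigma_j(\lambda-\mu_j)\in[\frac23w_j,\frac43w_j]$.

Split $(n_{j-1},n_j]$ into two parts, each with its own value of the side information.

- The first $\lfloor(n_j-n_{j-1})/2\rfloor$ trials offer a short option $(r,\delta)=(\mu_j/\rho,1/\rho)$ and a long option $(\mu_j,1)$. The policy $u$ takes the short one exactly when $\sigma_j=1$.
- In the remaining trials both options give $(\mu_{j+1}+\theta_j,1)$. Here $\theta_j$ is chosen so that the rate of $u$ over the first $n_j$ trials is $\mu_{j+1}$.

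Before the second part, $u$ has earned at rate $\mu_j$ for at most $n_j$ time units. The second part has at least $3n_j/8$ trials, so $|\theta_j|\le3w_j$. All rewards therefore lie in $[0,1/\rho]$.

The policy $u$ has rate $\lambda$ and maximizes $r-\lambda\delta$ in every trial, so it is best in hindsight.

To bound its drawdown, note that $|\sum_{l\le n_{j-1}}z_l|\le\frac43w_jn_{j-1}$, and that $|z_t|\le4w_j$ on $(n_{j-1},n_j]$. On this interval, then, $|\sum_{l\le t}z_l|\le4w_jt\le d_t/5$. Hence $D_t\le d_t$.

Since $\sum_{t\le n}z_t=0$, the regret is $\sum_t(\lambda\delta_t-r_t-z_t)$, a sum of nonnegative terms. During the first part of $(n_{j-1},n_j]$, the data seen so far are independent of $\sigma_j$. In each such trial the learner disagrees with $u$ with probability $1/2$, and then loses at least $\frac23w_j(1-1/\rho)$.

If $n_j\ge2$, there are at least $n_j/4$ such trials. So the average regret is at least
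$$\frac{\rho-1}{240\rho^2}\sum_{j:\,n_j\ge2}d_{n_j}.$$
At most the first and smallest term $d_{n_1}$ is missing, so the sum is at least $V(d)/10$. Some choice of signs attains the average.

*(b)* Let the outcomes be independent of the side information. In the first $n/2$ trials, offer a long option $(1/\rho,1)$ and a short option $(0,1/\rho)$. This is the start of a stochastic environment in which the short option is suboptimal. The learner thus takes it $o(n)$ times in expectation.

In the last $n/2$ trials, let both options give $(1/\rho,1/\rho)$. Always taking the short option is best in hindsight, with $\lambda=1/2$. Its drawdown is $\min\{t,n/2\}/(2\rho)$, so $V_n\le n/\rho$. Each use of the long option in the first half adds $1/2-3/(2\rho)\ge1/4$ to the regret. $\square$

**Remark 8** *Fix $\rho>1$ and let $m\ge2+\log_2n$. By Theorems 5(b) and 7(a), the minimax regret under the constraint $D_t\le d_t$ has order exactly $V(d)$ whenever $V(d)\ge\sqrt{mKn\log(Kn)}$. It is attained without knowing $d$. For $d_t=\min\{t,D\}$ with $1\le D\le n$, this order is $D\log(en/D)$. Theorem 7(b) shows that the factor $\rho$ in front of $V_n$ is necessary.*

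*The other term of Theorem 5(b) is needed up to its logarithm. With unit delays and $n\ge mK$, running the construction of Auer et al. [2002] once for each $x$ forces regret of order $\sqrt{mKn}$, while $\mathbb EV_n=O(\sqrt n)$.*

## 5 Conclusions and further work

Stationarity is not needed for learning a high rate of return. It suffices that one good policy earns steadily, and its drawdowns, summed over time scales, determine the additional regret. The same algorithm keeps logarithmic regret on i.i.d. data, tolerates corruption, and does not enumerate policies.

Several gaps remain. We have not optimized the powers of $\rho$ outside the drawdown term, and Theorem 5(a) does not give the exact constant of Lai and Robbins [1985]. A factor $\sqrt{\log(Kn)}$ separates the bounds on the square-root term. As $\rho\downarrow1$, the coefficient of $V_n$ should vanish, which our upper bound does not show. Finally, Theorem 7(a) uses about $\log_2n$ values of the side information, and the logarithm in $D\log(en/D)$ may be avoidable when there are fewer.

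## References

[Auer et al., 2002] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

[Balseiro et al., 2023] S. Balseiro, H. Lu, and V. Mirrokni. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research*, 71, 2023.

[Boursier et al., 2021] E. Boursier, T. Garrec, V. Perchet, and M. Scarsini. Making the most of your day: Online learning for optimal allocation of time. arXiv:2102.08087, 2021.

[Bubeck and Slivkins, 2012] S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. In *COLT*, 2012.

[Castiglioni et al., 2024] M. Castiglioni, A. Celli, and C. Kroer. Online learning under budget and ROI constraints via weak adaptivity. In *ICML*, 2024.

[Cayci et al., 2020] S. Cayci, A. Eryilmaz, and R. Srikant. Budget-constrained bandits over general cost and reward distributions. arXiv:2003.00365, 2020.

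[Fikioris and Tardos, 2023] G. Fikioris and É. Tardos. Approximately stationary bandits with knapsacks. In *COLT*, 2023.

[Gao and Zhou, 2022] X. Gao and X. Y. Zhou. Logarithmic regret bounds for continuous-time average-reward Markov decision processes. arXiv:2205.11168, 2022.

[Garivier and Moulines, 2011] A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. In *ALT*, 2011.

[György et al., 2007] A. György, L. Kocsis, I. Szabó, and Cs. Szepesvári. Continuous time associative bandit problems. In *IJCAI*, 2007. Theorem numbers refer to the version that states the $\tilde O(\log n)$ bound.

[Ito, 2021] S. Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. In *COLT*, 2021.

[Jin et al., 2023] T. Jin, J. Liu, and H. Luo. Improved best-of-both-worlds guarantees for multi-armed bandits: FTRL with general regularizers and multiple optimal arms. In *NeurIPS*, 2023.

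[Lai and Robbins, 1985] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

[Lykouris et al., 2018] T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *STOC*, 2018.

[Mannor and Shimkin, 2008] S. Mannor and N. Shimkin. Regret minimization in repeated matrix games with variable stage duration. *Games and Economic Behavior*, 63:227–258, 2008.

[Neely, 2021] M. J. Neely. Fast learning for renewal optimization in online task scheduling. *Journal of Machine Learning Research*, 22, 2021.

[Neely, 2024] M. J. Neely. Adaptive optimization for stochastic renewal systems. arXiv:2401.07170, 2024.

[Neu, 2015] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NeurIPS*, 2015.

[Tian and Yang, 2026] M. Tian and S. Yang. Reward-rate policy gradient for efficient machine learning engineering agents. arXiv:2609.36393, 2026.

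[Xu et al., 2024] Y. Xu, S. Wang, H. Guo, X. Liu, and Z. Shao. Learning to schedule online tasks with bandit feedback. In *AAMAS*, 2024.

[Zimmert and Seldin, 2021] J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021.
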